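# A Short Proof of the Local Convexity Bound for Intrinsic-Metric Rotation Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation averaging under the geodesic distance on $\mathrm{SO}(3)$ is not a convex problem. Wilson and Bindel showed that, modulo global rotations, it is locally convex wherever the algebraic connectivity of the measurement graph outweighs the residuals. Their argument takes a Hessian matrix from earlier work, transfers it to a quotient manifold, and estimates it block by block.

We give a self-contained proof by twice differentiating a single scalar, the real part of a residual quaternion. The proof covers every $l_p$ cost with $p>1$ and allows zero residuals. It also restores a factor missing from the published Hessian, without which the bound can fail. Changing one inequality gives a further bound that is quadratic in the noise and, for $p=2$, sharp on cycles.

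## 1. Introduction

Rotation averaging recovers the orientations of $n$ cameras from noisy measurements of their relative orientations. The measurements sit on the edges of a graph. A candidate solution misses the measurement on edge $(i,j)$ by an angle $\theta_{ij}$, and the intrinsic $l_p$ cost is $\sum\theta_{ij}^p$.

This cost can have many local minima, so it is useful to know where it is convex. The main result of Wilson and Bindel [1] is that it is locally convex, modulo global rotations, whenever

$$
\lambda_2(L)>\frac{\max_i\sum_{j:(i,j)\in E}\frac p2\theta_{ij}^{p-1}}{\min_{(i,j)\in E}\alpha_{ij}}. \tag{1}
$$

Here $\lambda_2(L)$ is the algebraic connectivity of the graph, and $\alpha_{ij}>0$ is a lower bound for the second derivative of one edge cost when one camera turns at unit speed.

This paper makes two contributions:

1. We give a direct proof of (1), its weighted versions, and the Hessian criterion stated as Theorem 1 of [1]. Two uses of the product rule replace the imported Hessian. The inequality $2|x\times y|\le|x|^2+|y|^2$ replaces the block matrix estimates. Subtracting a mean replaces the calculus of Hessians on quotients.
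2. We correct two slips in [1]: a missing cotangent in the weights, and the constraint in the normalized form of the bound. The corrected theorem holds for all $p>1$. It implies (1) with the weights exactly as printed when $p\le1+\pi/2$, and for every $p$ when no residual exceeds $\pi/2$. Without some such restriction, the printed version is false.

## 2. Related Work

**Local Convexity.** Wilson, Bindel and Snavely [2] bounded the $l_2$ Hessian below by a weighted Laplacian minus a diagonal matrix, and removed the gauge freedom by fixing a camera. Wilson and Bindel [1] treated $l_p$ costs and used the quotient instead, gaining a factor of $n$. The quotient viewpoint, the Laplacian comparison and the final eigenvalue step below all come from these two papers.

**Second Derivatives.** The Hessian of an edge cost is known. It is derived by Tron [3] and in [2]. Tian and How [4] build on those works to approximate the full Hessian by a Laplacian at small noise. Tron, Afsari and Vidal [5] use Jacobi fields to bound such derivatives on general manifolds. Our contribution here is a short derivation from familiar ingredients. Quaternions have long been used in rotation averaging [6], and the first derivative of a rotation angle is often found by differentiating its cosine, as in [7].

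**Extrinsic Costs.** For the chordal cost, Eriksson et al. [8] prove strong duality under a condition on algebraic connectivity. Zhu, Li and So [9] study the local landscape on a quotient manifold. Moreira, Marques and Costeira [10] describe stationary points on cycles, whose evenly spread residuals are the configuration in our main example.

**Outline.** Section 3 fixes notation, and Section 4 contains the entire proof. Section 5 compares the result with the printed formulas of [1]. Section 6 gives the quadratic bound and concludes.

## 3. Preliminaries

### 3.1. Rotations and Quaternions

For $x\in\mathbb R^3$, let $\exp[x]_\times$ be the rotation through the angle $|x|$ about $x$. The intrinsic distance $d(R,S)\in[0,\pi]$ is the angle of $R^\top S$. It is invariant under multiplication on either side.

We identify $\mathbb R^3$ with the pure quaternions, so that $xy=-x\cdot y+x\times y$. Unit quaternions represent rotations up to sign, products represent compositions, and $e^{x/2}$ represents $\exp[x]_\times$. The rotation through $\theta$ about a unit axis $w$ is represented by

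$$
q=c+sw,\qquad c=\cos\tfrac\theta2,\quad s=\sin\tfrac\theta2 .
$$

For $v\in\mathbb R^3$ we then have $\operatorname{Re}(qv)=-s\,w\cdot v$. The real part of a product is unchanged by cyclic permutation of the factors.

### 3.2. Problem Definition

Let $G=(V,E)$ be a connected graph on $n\ge2$ vertices, with a measurement $\widetilde R_{ij}\in\mathrm{SO}(3)$ on each edge, and fix $p>1$. At $\mathcal R=(R_1,\dots,R_n)$, the *residual* of edge $(i,j)$ is $R_i^\top\widetilde R_{ij}R_j$. Its angle is $\theta_{ij}=d(\widetilde R_{ij},R_iR_j^\top)$, and the cost is

$$
\phi_p(\mathcal R)=\sum_{(i,j)\in E}\theta_{ij}^p .
$$

For real edge weights $\alpha$ and $\beta$, define the Laplacian $L(\alpha)$ and the diagonal degree matrix $D(\beta)$ by

$$
z^\top L(\alpha)z=\sum_{(i,j)\in E}\alpha_{ij}(z_i-z_j)^2,\qquad
z^\top D(\beta)z=\sum_{(i,j)\in E}\beta_{ij}(z_i^2+z_j^2).
$$

We write $L$ for the Laplacian with unit weights, and $\lambda_2$ for the second smallest eigenvalue.

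### 3.3. Two Standard Facts

**The Quotient.** Give $\mathrm{SO}(3)^n$ the product Riemannian metric. Its geodesics are the motions

$$
R_i(t)=R_i\exp[tx_i]_\times,\qquad x_i\in\mathbb R^3. \tag{2}
$$

The gauge action $\mathcal R\mapsto\mathcal RS$ is free and isometric, and it preserves every $\theta_{ij}$. Its orbits form a Riemannian manifold $\mathcal M$, in which the distance between two orbits is the least distance between representatives. As in any Riemannian manifold, a sufficiently short geodesic segment is the unique shortest path between its ends [11].

**Second Derivatives.** To include zero residuals, we use the symmetric second derivative

$$
f''(t)=\lim_{h\to0}\frac{f(t+h)+f(t-h)-2f(t)}{h^2},
$$

allowing the value $+\infty$. It agrees with the usual one for smooth $f$. By a classical argument of Schwarz, a continuous function with $f''>0$ on an interval is strictly convex there. Indeed, otherwise $f$ minus one of its chords would have an interior maximum, where $f''\le0$.

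## 4. A Short Proof of the Local Convexity Bounds

**Definition 1.** The problem is *locally convex* at $\mathcal R$ if $\phi_p$ is convex along every geodesic in some open ball of $\mathcal M$ around the orbit of $\mathcal R$.

All of our results give strict convexity along nonconstant geodesics.

### 4.1. Removing the gauge by subtracting a mean

Call the motion (2) *balanced* if $\sum_i x_i=0$. Changing the gauge replaces each $x_i$ by $S^\top x_i$, so it preserves balance.

Take the two ends of a short geodesic segment of $\mathcal M$. Choose representatives as close together as possible, and join them by a shortest motion (2) with $0\le t\le1$. Let $\bar x$ be the mean of the $x_i$. The path $R_i(t)\exp[-t\bar x]_\times$ joins the same two orbits, with constant squared speed

$$
\sum_i|x_i-\bar x|^2=\sum_i|x_i|^2-n|\bar x|^2 .
$$

Minimality forces $\bar x=0$. The image of the motion in $\mathcal M$ is a shortest path at constant speed, so it is the given segment. Therefore:

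> $(\ast)$ To prove local convexity at $\mathcal R$, it suffices to show that $\phi_p''>0$ along every nonconstant balanced motion, at all points near $\mathcal R$.

Where $\phi_p$ is $C^2$, its second derivative along (2) is $x^\top Hx$, with $H$ the Hessian on $\mathrm{SO}(3)^n$. The balanced unit vectors form a compact set that does not depend on $\mathcal R$, so positivity on this set persists nearby. This proves Theorem 1 of [1].

**Theorem 1.** *If $\phi_p$ is $C^2$ near $\mathcal R$ and $x^\top Hx>0$ for every nonzero $x$ with $\sum_i x_i=0$, then the problem is locally convex at $\mathcal R$.*

### 4.2. The second derivative on one edge

Fix an edge $(i,j)$, and put $x=x_i$, $y=x_j$ and $u=y-x$. Along (2), its residual is represented by $q(t)=e^{-tx/2}q(0)e^{ty/2}$. The product rule gives

$$
2q'=qy-xq,\qquad 4q''=qy^2-2xqy+x^2q .
$$

Suppose that the residual angle satisfies $0<\theta<\pi$, and write $q=c+sw$. Take real parts, using $\operatorname{Re}q=\cos\frac\theta2$ on the left and cycling $q$ to the front on the right. Since $y^2-2yx+x^2=-|u|^2+2\,x\times y$, we get

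$$
-s\theta'=-s\,w\cdot u,\qquad
-c(\theta')^2-2s\theta''=-c|u|^2-2s\,w\cdot(x\times y).
$$

Solve for $\theta'$ and $\theta''$, and substitute into $(\theta^p)''=p(p-1)\theta^{p-2}(\theta')^2+p\theta^{p-1}\theta''$:

$$
\begin{aligned}
(\theta^p)''={}&p(p-1)\theta^{p-2}(w\cdot u)^2
+\tfrac p2\theta^{p-1}\cot\tfrac\theta2\,\bigl(|u|^2-(w\cdot u)^2\bigr)\\
&+p\theta^{p-1}\,w\cdot(x\times y).
\end{aligned} \tag{3}
$$

Define

$$
a(\theta)=\min\Bigl\{p(p-1)\theta^{p-2},\ \tfrac p2\theta^{p-1}\cot\tfrac\theta2\Bigr\},
\qquad b(\theta)=\tfrac p2\theta^{p-1}.
$$

Then (3) gives

$$
(\theta^p)''\ \ge\ a(\theta)|u|^2-2b(\theta)|x\times y|
\ \ge\ a(\theta)|u|^2-b(\theta)\bigl(|x|^2+|y|^2\bigr). \tag{4}
$$

**Zero Residuals.** Extend $a$ and $b$ to $0$ by their limits. Thus $b(0)=0$, and $a(0)$ is $+\infty$, $2$ or $0$ according as $p<2$, $p=2$ or $p>2$. Suppose that $\theta(t)=0$. If $u=0$, then $\theta$ vanishes identically. Otherwise $\theta(t+h)=|h||u|+O(h^2)$, so $(\theta^p)''=\lim_{h\to0}2|u|^p|h|^{p-2}=a(0)|u|^2$. In both cases (4) holds, with the convention $\infty\cdot0=0$.

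### 4.3. Summing over the edges

Suppose that all residual angles at $\mathcal R$ are less than $\pi$. Choose real weights $\alpha_{ij}\le a(\theta_{ij})$, put $\beta_{ij}=b(\theta_{ij})$, and assume that $L(\alpha)-D(\beta)$ is positive definite on $\mathbf 1^\perp$.

For small $\varepsilon>0$, the matrix $K=L(\alpha-\varepsilon)-D(\beta+\varepsilon)$ is still positive definite on $\mathbf 1^\perp$. By continuity, each edge satisfies $a\ge\alpha_{ij}-\varepsilon$ and $b\le\beta_{ij}+\varepsilon$ throughout a neighborhood of $\mathcal R$. Summing (4) there gives

$$
\phi_p''\ \ge\ \sum_{k=1}^3 (z^{(k)})^\top K\,z^{(k)},
$$

where $z^{(k)}\in\mathbb R^n$ lists the $k$th coordinates of $x_1,\dots,x_n$. For a nonconstant balanced motion, these three vectors lie in $\mathbf 1^\perp$ and are not all zero. Hence $\phi_p''>0$, and $(\ast)$ proves the main theorem under its first condition.

**Theorem 2.** *Let $p>1$, and let all residual angles at $\mathcal R$ be less than $\pi$. Let $\alpha_{ij}\le a(\theta_{ij})$ be real numbers, and let $D$ be the diagonal matrix with $D_{ii}=\sum_{j:(i,j)\in E}\frac p2\theta_{ij}^{p-1}$. The problem is locally convex at $\mathcal R$ under any one of these conditions:*

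1. *$L(\alpha)-D$ is positive definite on $\mathbf 1^\perp$.*
2. *$\lambda_2(L(\alpha))>\max_iD_{ii}$.*
3. *All $\alpha_{ij}$ are positive and (1) holds.*

The other two conditions imply the first. Under condition 2, the eigenvalue $0$ belonging to $\mathbf 1$ is the smallest, so $z^\top L(\alpha)z\ge\lambda_2(L(\alpha))|z|^2>z^\top Dz$ for nonzero $z\perp\mathbf 1$. Condition 3 implies condition 2 because $L(\alpha)\succeq(\min\alpha_{ij})L$. $\blacksquare$

## 5. Some Examples and Corrections

Conditions 1, 2 and 3 are Equations (14), (16) and (17) of [1], the first read modulo gauge. This section accounts for the differences from the printed formulas. It is not needed for the proof.

**Half Turns.** The assumption $\theta_{ij}<\pi$ is implicit in [1], since the Hessian does not exist otherwise. It cannot be dropped. At a half turn, $\theta(t)=\pi-|w\cdot u||t|+O(t^2)$, so the cost has a concave corner along any balanced motion with $w\cdot u\ne0$.

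**The Printed Weights.** The Hessian displayed in [1] agrees with (3), except that it omits $\cot\frac\theta2$. The weights used there are

$$
\hat a(\theta)=\min\bigl\{b(\theta),\ p(p-1)\theta^{p-2}-b(\theta)\bigr\}.
$$

Theorem 2 applies to them whenever $\hat a\le a$. This holds at $\theta=0$, and for $\theta>0$ it amounts to $\hat a\le b\cot\frac\theta2$.

- If $\theta\le\pi/2$, this holds for every $p$, because $\cot\frac\theta2\ge1$.
- If $\theta>\pi/2$ and $p\le1+\pi/2$, then $\hat a\le b\,(\pi/\theta-1)\le b\cot\frac\theta2$. The last step holds because $\theta+\theta\cot\frac\theta2$ is concave on $[\pi/2,\pi]$ and equals $\pi$ at both ends.

Restoring the cotangent also widens the theorem's scope. If $i$ and $j$ are not adjacent, then $\hat a\le b$ gives $z^\top(L(\hat a)-D)z\le0$ for $z=e_i-e_j$. So with the printed weights, the three conditions can hold only on complete graphs. With the weights $a$ and $p=2$, they hold on every connected graph once the residuals are small enough.

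**A Cycle.** Take the cycle on $n\ge3$ vertices, with all $R_k=I$. Let each measurement $\widetilde R_{k,k+1}$ be the rotation through $\theta\in(0,\pi)$ about $(0,0,-1)$. The velocities

$$
x_k=\bigl(\cos\tfrac{2\pi k}n,\ \sin\tfrac{2\pi k}n,\ 0\bigr)
$$

are balanced. The motion is thus orthogonal to the orbits and projects to a geodesic of $\mathcal M$. By (3),

$$
\phi_p''=4n\,b(\theta)\sin^2\tfrac\pi n\,\bigl(\cot\tfrac\theta2-\cot\tfrac\pi n\bigr). \tag{5}
$$

Hence local convexity fails when $\theta>2\pi/n$.

Now let $n=3$, $p=4$ and $\theta=3\pi/4$. Then $\hat a(\theta)=b(\theta)$, so (1) with the printed weights reads $3>2$, although (5) is negative. The printed weights are therefore not valid for all $p$ and all residuals.

**The Normalized Form.** When $D$ is invertible, the substitution $v=D^{1/2}z$ turns condition 1 into

$$
\min_{v\perp D^{-1/2}\mathbf 1,\ |v|=1}v^\top D^{-1/2}L(\alpha)D^{-1/2}v>1 .
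$$

This is Equation (13) of [1], except that the constraint is printed there as $v\perp\mathbf 1$, that is, $\sum_i\sqrt{D_{ii}}\,z_i=0$. The two constraints agree when $D$ is scalar, but in general the printed one does not suffice.

To see this, take $p=2$, the weights $\alpha_{ij}=a(\theta_{ij})$, and the path $1,\dots,n$. Give the first edge the residual $\pi/2$ about $(0,0,-1)$, and give the others residual zero. The printed constraint is $z_1+z_2=0$, and on this hyperplane

$$
z^\top(L(\alpha)-D)z=\pi z_1^2+2\sum_{k=2}^{n-1}(z_{k+1}-z_k)^2
$$

is positive definite. However, for the balanced velocities

$$
x_k=\Bigl(\delta_{k1}-\tfrac1n,\ \tfrac{2(n+1-2k)}{n-1},\ 0\Bigr),
$$

the first edge contributes $-3\pi/2+o(1)$ to $\phi_p''$, and the others contribute $O(1/n)$ in total. So $\phi_p''<0$ for large $n$. Both conclusions survive a small perturbation of the zero residuals that makes $D$ invertible.

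## 6. Application and Conclusion

The cross product in (4) vanishes when $x=y$, and the last step of (4) discards this information. Keeping it gives a second bound.

Suppose that all residual angles are less than $\pi$, and that real numbers $A,B$ satisfy $0<A\le a(\theta_{ij})$ and $b(\theta_{ij})\le B$ on every edge. Since $2\,x\times y=(x+y)\times u$, the first inequality in (4) and the AM–GM inequality give

$$
\begin{aligned}
(\theta^p)''&\ge A|u|^2-B|u||x+y|
\ \ge\ \frac A2|u|^2-\frac{B^2}{2A}|x+y|^2\\
&=\frac{A^2+B^2}{2A}|u|^2-\frac{B^2}{A}\bigl(|x|^2+|y|^2\bigr).
\end{aligned}
$$

Near $\mathcal R$ the same estimate holds with $A-\varepsilon$ and $B+\varepsilon$. Summing as in Section 4.3, we obtain local convexity whenever

$$
\lambda_2(L)>\frac{2B^2}{A^2+B^2}\,d_{\max},
$$

where $d_{\max}$ is the largest degree of $G$. For $p=2$ and residual angles at most $\Theta\in(0,\pi)$, we may take $A=\Theta\cot\frac\Theta2$ and $B=\Theta$. The condition becomes

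$$
\lambda_2(L)>d_{\max}\,(1-\cos\Theta). \tag{6}
$$

From the same information, (1) requires $\lambda_2(L)>d_{\max}\tan\frac\Theta2$, so (6) lowers the required connectivity by the factor $\sin\Theta$. On the $n$-cycle, $\lambda_2(L)=2(1-\cos\frac{2\pi}n)$, and (6) reads $\Theta<2\pi/n$. By (5), this threshold cannot be raised. We are not aware of an earlier statement of (6).

Both bounds follow from the single identity (3). Its first two terms are nonnegative and penalize relative motion between neighboring cameras. Its third term, the cross product, is the only source of nonconvexity away from half turns, and connectivity is what keeps it under control.
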